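# Polynomial-Size Polyhedral Abstractions of Safe Labelled Petri Nets: Three Places Suffice and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A polyhedral abstraction replaces a labelled Petri net by a residual net and a system of linear constraints relating their markings. We determine how many places a residual net of polynomial size needs in the worst case.

Suppose that all but $u$ places have a known bound. We compute an abstraction with $u+3$ places, in time polynomial in the size of the net and the bit length of the bound. In particular, every safe net reduces to three places. The residual net has additional silent transitions and arc weights written in binary. For safe nets with $n$ places and boundedly many arcs per transition, a witness of length $D$ becomes a witness of length $O(D+n)$.

The number $u+3$ is optimal for every fixed $u$. For $n$ independent switches and $u$ counters, with all transitions observable, any abstraction with $u+2$ places has $\Omega(2^n/n)$ transitions, whatever its weights and constraints. If all weights must be 1, logarithmically many places suffice for safe nets and are sometimes necessary. These lower bounds use the labels: for nets with only silent transitions, the case of two places remains open.

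## 1. Introduction

Model checkers for Petri nets often begin by shrinking their input. Structural reductions, which go back to Berthelot [4], remove the parts of a net whose behaviour can be deduced from the rest. Amat, Berthomieu and Dal Zilio [1] gave this idea a semantic form, called *polyhedral abstraction*. A statement $N\vartriangleright_E N'$ says that the markings reached by $N$ and $N'$ after the same observation correspond through a linear system $E$. Reachability questions about $N$ can then be answered on the residual net $N'$.

They measure an abstraction by its *reduction ratio*, the fraction of places that it eliminates. Their rules achieve at least 30% on about half of the instances of the Model Checking Contest. Bounded model checking (BMC) gains from this because each step needs fewer variables and witnesses get no longer.

The definition allows much more than any particular set of rules, so we can ask for the best ratio that an efficient method could guarantee. Every bounded net reduces to two places if we enumerate its markings, at exponential cost. At polynomial cost, the classical simulation of a tape by two bounded counters leads to four places. Computational complexity does not locate the threshold, since reachability is PSPACE-complete both for safe nets [5] and for token-preserving nets with two places [7].

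In this paper we show that the threshold is three. Given a net and a bound on all but $u$ of its places, we compute in polynomial time an abstraction with $u+3$ places. Every safe net with $n\ge3$ places therefore admits the ratio $1-3/n$. If its transitions have boundedly many arcs, then for any fixed $\varepsilon>0$ and large $n$ we can also keep a witness of length $D$ within length $D+\varepsilon(D+n)$.

Conversely, for every $u$ we give labelled nets on which saving one more place costs exponentially many transitions, and saving two more is impossible.

Our residual nets have more transitions and larger weights than the original ones, and we do not claim that they are faster to analyse. The results determine how far the number of places can be reduced, and show that this number alone says little about the cost of verification.

**Outline and contributions.** Section 2 fixes the notation and gives a principle for proving equivalences. Section 3 contains the reduction to $u+3$ places and its effect on BMC. Section 4 proves the matching lower bound. In Sect. 5 we forbid weights, and show that the worst-case number of places for safe labelled nets becomes logarithmic in the size of the net. We discuss earlier work in Sect. 6.

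## 2. Petri nets and polyhedral abstraction

### 2.1. Nets and observations

A *net* $N$ has finite sets $P$ of places and $T$ of transitions, flow functions $\mathrm{Pre},\mathrm{Post}:T\to\mathbb N^P$, an initial marking $m_0$, and a labelling $T\to\Sigma\cup\{\tau\}$. Transitions labelled $\tau$ are *silent*. We write $m\xrightarrow{t}\tilde m$ when $m\ge\mathrm{Pre}(t)$ and $\tilde m=m-\mathrm{Pre}(t)+\mathrm{Post}(t)$.

We write $m\overset{\sigma}{\Rightarrow}\tilde m$ when some firing sequence from $m$ to $\tilde m$ spells $\sigma$ after erasing $\tau$. In this case $m$ *can produce* $\sigma$, and so can every larger marking. The *observations* of $N$ are the words that $m_0$ can produce.

A net is *safe* if no reachable marking has two tokens in a place, and *ordinary* if all its arcs have weight 1. When we measure sizes, all numbers are written in binary.

### 2.2. $E$-equivalence

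A *system* $E$ is a conjunction of linear equations and inequalities with integer coefficients and variables in $\mathbb N$. Its variables are the places of two nets, taken disjoint, and possibly some fresh variables. We write $E(m,z)$ when the markings $m$ and $z$ extend to a solution.

**Definition 1 ($E$-equivalence [1]).** Let $N,N'$ have initial markings $m_0,z_0$. Then $N\vartriangleright_E N'$ holds when:

- **(A1)** $E(m_0,z_0)$.
- **(A2)** If $m_0\overset{\sigma}{\Rightarrow}m$, then some $z$ satisfies $E(m,z)$, and $z_0\overset{\sigma}{\Rightarrow}z$ for every such $z$. The same holds with the nets exchanged.

Equivalent nets have the same observations. We also use the chaining law of [1]: if $N\vartriangleright_E N'$ and $N'\vartriangleright_{E'}N''$, with no clash of variable names, then $N\vartriangleright_{E\wedge E'}N''$.

### 2.3. Bounded places

An *instance* is a net $N$, a partition $P=B\uplus U$, and an integer $b\ge1$ such that every reachable marking has at most $b$ tokens in each place of $B$. This bound is a promise, and nothing is assumed about $U$.

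We put $n=|B|\ge1$ and $u=|U|$. We let $\kappa$ be the bit length of $b$, and $\delta$ the largest number of arcs, in either direction, between one transition and $B$. A transition joined to $B$ by an arc of weight above $b$ never fires, so we delete such transitions.

With no limit on size, $u+2$ places are enough. Read the content of $B$ as a number $i\le M=(b+1)^n-1$ in base $b+1$, and store it in two places as $(i,M-i)$. These pairs are incomparable, so a transition can test for any one of them. It remains to copy each transition once for every content at which it can fire within the bound.

### 2.4. A principle for proving equivalences

Our residual nets have two kinds of transitions. *Auxiliary* transitions are silent. Each *main* transition stands for a transition of $N$ and carries its label.

Let $\mathcal M$ be a set of markings of $N$ that includes the reachable ones, and let $\iota$ map $\mathcal M$ to markings of $N'$. We denote by $A(m)$ the set of markings reachable from $\iota(m)$ by auxiliary transitions.

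**Lemma 1 (Simulation).** Assume the following.

- **(S1)** $z_0=\iota(m_0)$, and the sets $A(m)$, for $m\in\mathcal M$, are pairwise disjoint.
- **(S2)** If $m$ is reachable and a main transition for $t$ leads from a marking of $A(m)$ to $z$, then $m\xrightarrow{t}\tilde m$ and $z\in A(\tilde m)$.
- **(S3)** If $m$ is reachable and $m\xrightarrow{t}\tilde m$, then some main transition for $t$ leads from a marking of $A(m)$ to $\iota(\tilde m)$.

If $E(m,z)$ holds exactly when $m\in\mathcal M$ and $z\in A(m)$, then $N\vartriangleright_E N'$.

*Proof.* Condition (A1) is immediate. By (S3) and induction on the firing sequence, $m_0\overset{\sigma}{\Rightarrow}m$ implies $z_0\overset{\sigma}{\Rightarrow}\iota(m)$. Hence $z_0\overset{\sigma}{\Rightarrow}z$ for all $z\in A(m)$.

By (S2) and induction, $z_0\overset{\sigma}{\Rightarrow}z$ implies $z\in A(m)$ for some $m$ with $m_0\overset{\sigma}{\Rightarrow}m$. By (S1), no other marking is related to $z$. ∎

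## 3. Reducing the bounded part to three places

We store the content of $B$ in one integer, whose digits the residual net cannot inspect. The net guesses up to $n$ future transitions, together with a certificate that they can fire. A single equation $e=0$ checks the certificate. The key point is to test its two halves, $e\ge0$ and $e\le0$, at different times, moving the certificate from one pair of places to another in between.

Throughout this section, $\mathcal M$ is the set of markings that are at most $b$ on $B$.

### 3.1. Certificates for firing sequences

A sequence is *$B$-firable* if it can fire when the places of $U$ are ignored. We number a sequence of $k\le n$ transitions backwards, as $t_k\dots t_1$. Index $n+1$ stands for the starting marking, and index $0$ for the tokens left at the end.

A *transfer* is a tuple $(i,j,p,r)$ with $n+1\ge i>j\ge0$, $p\in B$ and $0\le r<\kappa$. It says that $2^r$ tokens of $p$ pass from $i$ to $j$. Let $\Gamma$ be the alphabet of transitions and transfers, and put
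$$\Lambda=n+\kappa n(\delta+1).$$
A word over $\Gamma$ is *well formed* if it has length at most $\Lambda$ and consists of at most $n$ transitions followed by transfers.

For each $p\in B$ we keep accounts $\mathrm{out}(i,p)$ for $1\le i\le n+1$, and $\mathrm{in}(j,p)$ for $1\le j\le n$. Given $m\in\mathcal M$ and a well-formed word $y$, start with all accounts at zero and proceed as follows.

- Add $m(p)$ to $\mathrm{out}(n+1,p)$.
- For a transition $t$ at position $i$, add $\mathrm{Post}(t,p)$ to $\mathrm{out}(i,p)$ and $\mathrm{Pre}(t,p)$ to $\mathrm{in}(i,p)$.
- For a transfer $(i,j,p,r)$, subtract $2^r$ from $\mathrm{out}(i,p)$, and also from $\mathrm{in}(j,p)$ if $j\ge1$.

We call $y$ a *certificate at $m$* if all accounts end at zero.

**Lemma 2 (Certificates).** Let $m\in\mathcal M$ and $k\le n$. The sequence $t_k\dots t_1$ is $B$-firable from $m$ if and only if the word $t_1\dots t_k$ can be extended by transfers to a certificate at $m$.

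*Proof.* Take a certificate, a place $p\in B$ and $1\le i\le k$. The quantity
$$m(p)+\sum_{i<j\le k}\bigl(\mathrm{Post}(t_j,p)-\mathrm{Pre}(t_j,p)\bigr)$$
is the amount of $p$ leaving the indices above $i$, minus the amount entering them. Transfers go downwards, so this is the amount sent from indices above $i$ to indices at most $i$. It is at least the amount entering $i$, which is $\mathrm{Pre}(t_i,p)$. Hence the sequence is $B$-firable.

Conversely, fire the sequence and consume the tokens of each place in their order of production. Each token gets a pair (producer, consumer), with consumer $0$ if it is left over. Along this order, both components are non-increasing. So if the $k$ occurrences have $a_p$ arcs to or from $p$, at most $a_p+1$ different pairs appear for $p$.

Each pair carries at most $b$ tokens, and so needs at most $\kappa$ transfers. The resulting certificate has length at most $k+\kappa(n+\delta k)\le\Lambda$. ∎

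Every account has absolute value at most $\Lambda b$. We read the accounts as the signed digits of one integer in base $\beta=2\Lambda b+1$. This packing is linear, and injective on that range. The packed value has the form
$$c(m)+F(y),\qquad F(y)=\sum_i F(i,y_i),$$
and it is zero exactly when $y$ is a certificate at $m$. Here $c$ is linear, and for $m\in\mathcal M$ the number $c(m)$ determines the content of $B$.

We identify $\Gamma$ with $\{0,\dots,\gamma-1\}$ and encode a word by $[y]=\sum_i y_i\gamma^{i-1}$. All packed values and word codes have absolute value below
$$S=\gamma^\Lambda+\beta^{(2n+1)n},$$
a number with polynomially many bits.

### 3.2. Encoding registers with three places

Consider a machine with states $1,\dots,Q$ and integer registers $e,g,h$. A configuration is *small* if $|e|<S$ and $0\le g,h<S$. With $L=4S$, define the *offsets*
$$X^\circ=Lg+e,\qquad Y^\circ=L^2h-e,\qquad Z^\circ=-L^2h-Lg.$$
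We encode a configuration with state $q$ by the marking
$$X=L^3q+X^\circ,\qquad Y=L^3(Q+1-q)+Y^\circ,\qquad Z=L^3+Z^\circ.$$
The sum $X+Y+Z$ is constant.

A *rule* has a source state and a target state, and adds to each register a constant of absolute value below $S$. It may have one of the following guards, where $0\le v<v'\le S$.

| Guard | Side condition | Lower bounds on the offsets |
|---|---|---|
| $e\ge0$ | $g=0$ | $X^\circ\ge0$ |
| $e\le0$ | $h=0$ | $Y^\circ\ge0$ |
| $v\le h<v'$ | none | $Y^\circ\ge L^2v-S$ and $Z^\circ\ge1-L^2v'$ |
| $v\le g<v'$ | $h=0$ | $X^\circ\ge Lv-S$ and $Z^\circ\ge1-Lv'$ |

**Lemma 3 (Registers).** For each rule there is a transition on $X,Y,Z$ that behaves as follows on encodings of small configurations. It is disabled outside the source state. In the source state, provided the side condition holds, it is enabled exactly when the guard holds, and it leads to the encoding of the successor.

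*Proof.* In each row, under the side condition, the guard is equivalent to the listed bounds, because $|e|<S=L/4$ and $0\le Lg<L^2$.

The offsets of a small configuration have absolute value below $L^3/4$. Give every offset that has no listed bound the vacuous bound $-L^3/4$. We obtain three bounds $\ell_X,\ell_Y,\ell_Z\ge-L^3/4$. For a rule with source $q$, put
$$\mathrm{Pre}=\bigl(L^3q+\ell_X,\ L^3(Q+1-q)+\ell_Y,\ L^3+\ell_Z\bigr).$$
The first component excludes the states below $q$, and the second those above $q$. In state $q$, the transition tests exactly the three bounds.

Let $\mathrm{Post}$ be $\mathrm{Pre}$ plus the change that the rule makes to $(X,Y,Z)$, which is a constant vector. Each offset changes by less than $L^3/4$ in absolute value, so all components of $\mathrm{Post}$ are positive. ∎

### 3.3. Description of the residual net

The states are $\mathsf{write}_i$ for $0\le i\le n$, $\mathsf{pay}_i$ for $1\le i\le\Lambda$, $\mathsf{copy}_{\lambda,i}$ for $0\le i\le\lambda\le\Lambda$, and $\mathsf{read}_i$ for $0\le i\le\Lambda$. We identify $\mathsf{read}_0$ with $\mathsf{write}_0$. In the rules below, $a$ ranges over $\Gamma$, with $a\in T$ allowed only when $i\le n$.

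1. **Write.** If $a\in T$, go from $\mathsf{write}_{i-1}$ to $\mathsf{write}_i$. If $a$ is a transfer, go from $\mathsf{write}_{i-1}$ or $\mathsf{pay}_{i-1}$ to $\mathsf{pay}_i$. In both cases add $F(i,a)$ to $e$ and $a\gamma^{i-1}$ to $h$.
2. **First test.** Go from $\mathsf{write}_\lambda$ or $\mathsf{pay}_\lambda$ to $\mathsf{copy}_{\lambda,\lambda}$, with guard $e\ge0$.
3. **Copy.** Go from $\mathsf{copy}_{\lambda,i}$ to $\mathsf{copy}_{\lambda,i-1}$, with guard $a\gamma^{i-1}\le h<(a+1)\gamma^{i-1}$. Move $a\gamma^{i-1}$ from $h$ to $g$.
4. **Second test.** Go from $\mathsf{copy}_{\lambda,0}$ to $\mathsf{read}_\lambda$, with guard $e\le0$.
5. **Read.** Go from $\mathsf{read}_i$ to $\mathsf{read}_{i-1}$, with guard $a\gamma^{i-1}\le g<(a+1)\gamma^{i-1}$. Subtract $a\gamma^{i-1}$ from $g$ and $F(i,a)$ from $e$. If $a$ is a transition $t$, also add $c(\mathrm{Post}(t)-\mathrm{Pre}(t))$ to $e$.

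Each change to $e$ is the packing of a vector with entries in $[-b,b]$, so these are rules in the sense of Sect. 3.2.

The net $N'$ has the places $X,Y,Z$ and a copy of $U$, and its transitions are given by Lemma 3. A transition that reads $t\in T$ is a main transition for $t$, and receives the arcs of $t$ on $U$. All other transitions are auxiliary.

The marking $\iota(m)$ agrees with $m$ on $U$ and encodes the state $\mathsf{write}_0$ with $(e,g,h)=(c(m),0,0)$. The initial marking is $\iota(m_0)$.

**Theorem 1 (Reduction to $u+3$ places).** From an instance we can compute, in polynomial time, a net $N'$ with $u+3$ places and a system $E$ such that $N\vartriangleright_E N'$.

Moreover, if $N$ reaches $m$ in $D$ steps, then $N'$ reaches a marking related to $m$, with the same observation, in at most $\bigl(3\kappa(\delta+1)+5\bigr)(D+n)$ steps.

*Proof.* We first describe $A(m)$ for $m\in\mathcal M$. Its elements are exactly the configurations that agree with $m$ on $U$ and satisfy
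$$e=c(m)+F(y),\qquad g+h=[y]\tag{1}$$
for a well-formed word $y$, of length $\lambda$, in one of three situations.

- The state is $\mathsf{pay}_\lambda$ if $y$ contains a transfer and $\mathsf{write}_\lambda$ otherwise, and $g=0$.
- The state is $\mathsf{copy}_{\lambda,i}$, with $h=[y_1\dots y_i]$ and $e\ge0$.
- The state is $\mathsf{read}_\lambda$, with $h=0$, and $y$ can be extended by transfers to a certificate at $m$.

These configurations are small and satisfy the side conditions of the rules leaving them, so Lemma 3 applies. Rule 1 generates exactly the well-formed words. In rules 3 and 5 the tested register holds $[y_1\dots y_i]$, so the guard selects $a=y_i$. Register $e$ is unchanged between the two tests, so both succeed exactly when the word is a certificate. Auxiliary reads then remove trailing transfers and preserve (1). This proves the description.

*Conditions of Lemma 1.* The state and $g+h$ determine $y$. Then (1) determines $c(m)$, and with the content of $U$ it determines $m$. This gives (S1).

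For (S2), let a main transition for $t$ fire in $A(m)$, with $m$ reachable. The state is $\mathsf{read}_k$, and $y=t_1\dots t_k$ with $t_k=t$. By Lemma 2, $t_k\dots t_1$ is $B$-firable from $m$. The arcs on $U$ are those of $t$, so $m\xrightarrow{t}\tilde m$.

Now $\tilde m$ is reachable, hence in $\mathcal M$, and $t_{k-1}\dots t_1$ is $B$-firable from it. The new configuration has state $\mathsf{read}_{k-1}$ and satisfies (1) for $\tilde m$ and $t_1\dots t_{k-1}$. By Lemma 2 again, it belongs to $A(\tilde m)$. Condition (S3) follows from Lemma 2 with $k=1$.

*The system.* Every element of $A(m)$ is reached from $\iota(m)$ in at most $J=3\Lambda+2$ auxiliary steps. Take fresh vectors $\zeta_0,\dots,\zeta_J\in\mathbb N^3$, and fresh variables $\xi_{j,\theta}$, where $\theta$ ranges over the auxiliary transitions. For $1\le j\le J$, impose
$$\sum_\theta\xi_{j,\theta}\le1,\qquad \zeta_{j-1}\ge\sum_\theta\xi_{j,\theta}\,\mathrm{Pre}(\theta),\qquad \zeta_j=\zeta_{j-1}+\sum_\theta\xi_{j,\theta}\bigl(\mathrm{Post}(\theta)-\mathrm{Pre}(\theta)\bigr).$$
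Require also that $m\le b$ on $B$, that the two copies of $U$ agree, that $\zeta_J=(X,Y,Z)$, and that $\zeta_0$ is the three-place part of $\iota(m)$, which is affine in $m$. This system defines the relation of Lemma 1.

*Size and length.* There are $O(\Lambda^2\gamma)$ rules, and all numbers have polynomially many bits. The construction therefore takes polynomial time.

Cut a firing sequence of length $D$ into $\lceil D/n\rceil$ blocks of at most $n$ transitions. With one certificate, a block from $m$ to $\tilde m$ is simulated from $\iota(m)$ to $\iota(\tilde m)$ in at most $3\Lambda+2\le\bigl(3\kappa(\delta+1)+5\bigr)n$ steps. ∎

### 3.4. Combination with bounded model checking

When $b$ and $\delta$ are fixed, we can make the slowdown arbitrarily small.

**Corollary 1 (Length of witnesses).** Fix $b$, $\delta$ and $\varepsilon>0$. For instances with $n\ge2/\varepsilon$, Theorem 1 holds with the bound $D+\varepsilon(D+n)$.

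*Proof.* Put $C=3\kappa(\delta+1)+5$. For each sequence of at most $\lceil2C/\varepsilon\rceil$ auxiliary transitions, add one silent transition with the same effect, whose precondition is the least marking enabling the sequence. This adds polynomially many transitions and changes no relation $\overset{\sigma}{\Rightarrow}$, so $E$ is still correct.

The auxiliary steps of a block are consecutive, and there are at most $Cn$ of them. They now take at most $\varepsilon n/2+1\le\varepsilon n$ steps. There are $D$ main steps in all. ∎

For a safe net of this kind, the BMC unrolling of [1] uses $n(D+1)$ integer variables to find a witness of length $D$. On the residual net, the unrolling needs only $O(D+n)$ variables. The variables of $E$ are added once, independently of $D$.

## 4. A lower bound on the number of places

We now show that $u+3$ is optimal. The net $W_{n,u}$, for $n\ge1$, consists of $n$ switches and $u$ counters, all independent.

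- Switch $i$ has places $\mathit{off}_i$ and $\mathit{on}_i$ and one token, initially in $\mathit{off}_i$. Transitions $\mathit{up}_i$ and $\mathit{down}_i$ move the token back and forth.
- Counter $j$ is an initially empty place, with transitions $\mathit{inc}_j$ and $\mathit{dec}_j$ that add and remove a token.

Each transition is its own label. This is an instance with $2n$ bounded places, $b=1$ and $\delta=2$.

A *setting* $w\in\{0,1\}^n$ gives the positions of the switches. Every observation ends in a well-defined setting, and for each $w$ we fix a word $\alpha_w$ of switch labels that is an observation ending in $w$.

A word of switch labels is *complete* if it mentions every switch. A complete word can be fired from at most one setting, since the first action on each switch reveals its position. Let $\sigma_w$ be the word that starts from $w$ and toggles switch 1 twice, then switch 2 twice, and so on. It is complete, returns to $w$, and only visits settings within Hamming distance 1 of $w$.

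In the next two subsections, $N'$ is any net with the same observations as $W_{n,u}$.

### 4.1. Setting the counters aside

We first show that $u$ places of $N'$ can be made large simultaneously. We need a fact about product orders, which also follows from the theory of maximal order types [12].

**Lemma 4.** Let $u\ge1$. Colour $\mathbb N^u$ with finitely many colours, and let $\mu:\mathbb N^u\to\mathbb N^{u-1}$ be any map. There are $v\not\le v'$ of the same colour with $\mu(v)\le\mu(v')$.

*Proof.* For $u=1$, take $v>v'$ of the same colour.

Let $u>1$ and suppose that no such pair exists. Slice $\mathbb N^u$ by its first coordinate, and choose a slice $H$ all of whose colours occur in later slices. For each such colour $c$, fix a point $v^c$ of that colour in a later slice.

If $v\in H$ has colour $c$, then $v^c\not\le v$, so $\mu(v)_j<\mu(v^c)_j$ for some $j$. Refine the colour of $v$ by the pair $(j,\mu(v)_j)$, and delete coordinate $j$ from $\mu(v)$. There are still finitely many colours. The induction hypothesis on $H\cong\mathbb N^{u-1}$ gives $v\not\le v'$ of the same colour with $\mu(v)\le\mu(v')$, a contradiction. ∎

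**Lemma 5 (Large places).** For each setting $w$ there is a set $I_w$ of $u$ places of $N'$ with the following property. For every $K$, some observation ending in $w$ leads to a marking that has at least $K$ tokens in each place of $I_w$ and can produce $\sigma_w^K$.

*Proof.* This is clear for $u=0$. Let $u\ge1$ and fix $K$. For $v\in\mathbb N^u$, choose a run of $N'$ with observation
$$\alpha_w\ \mathit{inc}_1^{v_1}\cdots\mathit{inc}_u^{v_u}\ \sigma_w^K\ \mathit{dec}_1^{v_1}\cdots\mathit{dec}_u^{v_u},$$
and let $z(v)$ be its marking after the increments. If $z(v)\le z(v')$, then the end of the run for $v$ can follow the beginning of the run for $v'$. This forces $v\le v'$.

Suppose that every $z(v)$ has fewer than $u$ entries of value at least $K$. Colour $v$ by the positions of those entries and the values of the others. Let $\mu(v)$ list those entries, padded with zeros. Lemma 4 gives $v\not\le v'$ with $z(v)\le z(v')$, which is impossible.

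So some set of $u$ places works for $K$. One set works for infinitely many $K$, hence for all $K$. ∎

Fix a set $I$ of $u$ places. Let $N_I$ be obtained from $N'$ by erasing these places and keeping only the transitions that are silent or have switch labels.

A marking $x$ of $N_I$ has *type* $w$ if, for every $K$, some observation ending in $w$ leads $N'$ to a marking that is at least $K$ on $I$ and at least $x$ elsewhere. An *anchor* for $w$ is a marking of type $w$ that can produce a complete word in $N_I$.

**Lemma 6 (Types and anchors).**

1. A marking below a marking of type $w$ has type $w$.
2. If $x$ has type $w$ and $x\overset{\sigma}{\Rightarrow}x'$ in $N_I$, then $\sigma$ leads from $w$ to some setting $w'$, and $x'$ has type $w'$.
3. If $I_w=I$, then for every $j$ some marking of type $w$ can produce $\sigma_w^j$.
4. If $x\le x'$ are anchors for $w$ and $w'$ respectively, then $w=w'$.

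*Proof.* Item 1 is immediate.

For item 2, the same firing sequence is possible in $N'$ once $I$ holds enough tokens, and it removes only a fixed number of them. The resulting observation must be one of $W_{n,u}$.

For item 3, project the markings of Lemma 5, for $K\ge j$, to $N_I$. They lie in the set of markings that can produce $\sigma_w^j$. By Dickson's lemma this set has finitely many minimal elements. One of them lies below the projection for infinitely many $K$, and so has type $w$.

For item 4, a complete word produced by $x$ is also produced by $x'$. By item 2 it can be fired from both $w$ and $w'$. ∎

### 4.2. Counting cycles

With two places left, we can assign a transition to almost every setting. We take a cycle for that setting and lower it until some precondition is met exactly.

**Theorem 2 (Optimality of $u+3$).** Let $N'$ have the same observations as $W_{n,u}$, and let $T'$ be its set of transitions.

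1. If $N'$ has at most $u+1$ places, then $2^n\le u+1$.
2. If $N'$ has at most $u+2$ places, then
$$2^n\le\binom{u+2}{2}\bigl((n+1)|T'|+2\bigr).$$

In particular, both statements hold whenever $W_{n,u}\vartriangleright_E N'$.

*Proof.* Add isolated places so that there are exactly $u+1$, respectively $u+2$. For each set $I$ of $u$ places, we count the settings with $I_w=I$. Each of them has an anchor, by Lemma 6(3).

In the first case $N_I$ has one place, so all its markings are comparable. By Lemma 6(4), at most one setting has $I_w=I$. There are $u+1$ choices of $I$.

In the second case $N_I$ has two places. We first show that at most two settings have infinitely many anchors. Suppose that two settings both have anchors with arbitrarily large first coordinate. Among all their anchors, choose one with least second coordinate. Some anchor of the other setting lies above it, contradicting Lemma 6(4). The same argument applies with the coordinates exchanged.

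Now let $w$ satisfy $I_w=I$ and have finitely many anchors. Apply Lemma 6(3) with $j$ larger than their number. The markings at which the $j$ copies of $\sigma_w$ begin are anchors for $w$, so two coincide. We obtain a cycle
$$x_0\xrightarrow{t_0}x_1\xrightarrow{t_1}\cdots\xrightarrow{t_{r-1}}x_r=x_0,$$
where $x_0$ has type $w$ and the observation is a positive power of $\sigma_w$.

Let $d$ be the minimum of $x_i(1)-\mathrm{Pre}(t_i)(1)$ over the cycle, and fix an index $i$ attaining it. Subtracting $(d,0)$ from every marking leaves a valid cycle. The marking $x^*=x_i-(d,0)$ can go once around this lowered cycle, and so can produce a complete word. By Lemma 6(2) and 6(1), it has type $w^*$ for some setting $w^*$ within distance 1 of $w$. Thus $x^*$ is an anchor for $w^*$, and
$$x^*(1)=\mathrm{Pre}(t_i)(1).$$

Assign the transition $t_i$ to $w$. If two settings are assigned the same transition, their markings $x^*$ have the same first coordinate and are therefore comparable. By Lemma 6(4), they have the same $w^*$. So a transition is assigned to at most $n+1$ settings.

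Hence at most $(n+1)|T'|+2$ settings have $I_w=I$. Summing over $I$ proves the bound. ∎

The proof makes no assumption on the weights, the boundedness or the silent transitions of $N'$, nor on the form of $E$. The bound is tight up to a factor polynomial in $n$ and $u$. Indeed, the construction of Sect. 2.3, restricted to the $2^n$ settings, has $u+2$ places and $(n+2u)2^n$ transitions.

### 4.3. Nets with only silent transitions

Theorem 1 holds for every labelling, but Theorem 2 needs observable transitions. Without them we can only exclude a single place, under a complexity assumption.

**Proposition 1.** Suppose that a polynomial-time algorithm computes, for every safe net with only silent transitions, a system $E$ and an $E$-equivalent net with at most one place. Then NP = PSPACE.

*Proof.* By (A2), a marking $m$ is reachable if and only if it is related to a reachable marking $z$, and in that case every related $z$ is reachable. A satisfiable integer linear system has a solution of polynomial bit length. So we can guess a solution of $E(m,z)$, and then check that $z$ is reachable. Reachability for one counter with binary updates is in NP [9], whereas reachability for safe nets is PSPACE-complete [5]. ∎

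## 5. Reducing to ordinary nets

Theorem 1 uses large weights. We can remove them with logarithmically many additional places, by repeated squaring in the manner of Lipton [15]. The initial marking is still written in binary.

**Lemma 7 (Removing weights).** From a net $N$ of size $s$ with $k$ places we can compute, in polynomial time, an ordinary net $N'$ with $k+O(\log s)$ places and a system $E$ such that $N\vartriangleright_E N'$.

*Proof.* Let $C_i=2^{2^i}$ and $d=\lceil\log_2s\rceil$, so that all weights are at most $C_d$. Add empty places $x_i,\bar x_i$ for $1\le i\le d$.

We define a program $\mathrm{Rep}_i(c,\mathit{op})$ for $0\le c\le C_i$. Here $\mathit{op}$ adds or removes one token in a place other than the $x_j,\bar x_j$ with $j\le i$. The program $\mathrm{Rep}_0$ consists of $c$ copies of $\mathit{op}$. For $i\ge1$, put $C=C_{i-1}$ and write $c=c_1C+c_0$ with $0\le c_0,c_1\le C$. The program is:

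1. $\mathrm{Rep}_{i-1}(c_1,\text{add to }\bar x_i)$.
2. Any number of times: move a token from $\bar x_i$ to $x_i$, then run $\mathrm{Rep}_{i-1}(C,\mathit{op})$.
3. $\mathrm{Rep}_{i-1}(c_1,\text{remove from }x_i)$.
4. $\mathrm{Rep}_{i-1}(c_0,\mathit{op})$.

Calls are inlined as disjoint copies, joined by steps with no effect. This gives $O(4^i)$ control points.

Suppose that the added places of index at most $i$ start empty, and that $\mathit{op}$ never blocks. By induction, a complete run exists, and every complete run performs $\mathit{op}$ exactly $c$ times and leaves these places empty. Indeed, line 1 allows at most $c_1$ iterations of the loop, and line 3 requires at least $c_1$.

We must also describe incomplete runs. Let $r$ count the executions of $\mathit{op}$ so far. At the head of the loop, the added places of smaller index are empty. Inside a call, they are described inductively, together with that call's own count $r'$. The possible values are then exactly the solutions over $\mathbb N$ of the following constraints.

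| Control point | Constraints |
|---|---|
| in line 1 | $x_i=0$, $\bar x_i=r'$, $r=0$ |
| at the head of the loop | $x_i+\bar x_i=c_1$, $r=Cx_i$ |
| in the call of line 2 | $x_i+\bar x_i=c_1$, $x_i\ge1$, $r=C(x_i-1)+r'$ |
| in line 3 | $x_i+\bar x_i+r'=c_1$, $r=C(c_1-\bar x_i)$ |
| in line 4 | $x_i=\bar x_i=0$, $r=Cc_1+r'$ |

For line 3 we use the fact that, during a call, only its operation touches the place concerned. A run of a call that removes tokens is thus possible exactly when its count does not exceed the initial content of that place.

By induction, the control point and the added places determine $r$, and all variables are at most $C_d$.

To simulate a transition $t$, leave an idle control point and run $\mathrm{Rep}_d(\mathrm{Pre}(t,p),\text{remove from }p)$ for each place $p$. Then run $\mathrm{Rep}_d(\mathrm{Post}(t,p),\text{add to }p)$ for each $p$, and return to the idle point by a main transition for $t$. All other steps are auxiliary. There are polynomially many control points, and we store the current one in binary, with two complementary places per bit. The net is ordinary and has $k+O(\log s)$ places.

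Let $\mathcal M$ contain all markings, and let $\iota(m)$ be $m$ with idle control and all $x_i,\bar x_i$ empty. At a given control point in $A(m)$, the original places hold $m$, plus a constant vector, plus or minus $r$ in one place. So $m$ can be recovered, which is (S1). The description of complete runs gives (S2) and (S3).

For each control point $q$, membership in $A(m)$ is defined by the table, the equation just described, and $m(p)\ge\mathrm{Pre}(t,p)$ for the completed removals.

We combine these cases by the usual disjunctive encoding [3]. Take selectors $\xi_q$ with $\sum_q\xi_q=1$. Give each $q$ private copies of the variables of the table, bound them by $\xi_qC_d$, and multiply the constant terms of its constraints by $\xi_q$. The copies of unselected points are then zero. The values of the added places, the change to $m$ and the lower bound on $m$ are all linear sums over $q$. This gives a system of polynomial size, and Lemma 1 applies. ∎

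**Theorem 3 (Ordinary residual nets).** From an instance of size $s$ we can compute, in polynomial time, a system $E$ and an $E$-equivalent ordinary net with $u+O(\log s)$ places. Conversely, every ordinary net with the same observations as $W_{n,0}$ has at least $\log_2n$ places.

*Proof.* For the first part, chain Theorem 1 with Lemma 7.

For the second, let the net have $k$ places. Let $\Theta_w\subseteq\{0,1\}^k$ be the set of vectors covered by some marking reached with observation $\alpha_w$. The word $\alpha_w\,\mathit{up}_i$ is an observation exactly when some transition labelled $\mathit{up}_i$ has its precondition in $\Theta_w$. Hence $\Theta_w$ determines $w$, and $2^n\le2^{2^k}$. ∎

## 6. Related work and conclusion

For labelled nets with a given bound on all but $u$ places, polynomial-size polyhedral abstractions need exactly $u+3$ places in the worst case. For safe nets and ordinary residual nets, the corresponding number is $\Theta(\log s)$. The upper bounds use only conjunctions of linear constraints. The lower bounds hold for every transformation that preserves observations.

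### 6.1. Related work

Polyhedral abstraction and its composition laws are due to Amat, Berthomieu and Dal Zilio [1], who evaluate the reduction ratio experimentally. Amat, Dal Zilio and Le Botlan [2] show that checking a given equivalence is undecidable, and that a parametric variant is decidable. These works do not give worst-case bounds on the number of places.

The closest constructions come from counter automata and timed automata. Courcoubetis and Yannakakis [6] store a bounded tape in one number, and Haase, Ouaknine and Worrell [10] relate timed automata to bounded counter automata. With two counters and a complementary place for each, this technique leads to four places, at the price of scanning the stored marking at every step. Theorem 1 saves a place and spreads the cost of one scan over $n$ steps.

Fearnley and Jurdziński [7] prove PSPACE-hardness with a single bounded counter. Kamiński and Lasota [14] recently derived from it the hardness of stateless vector addition systems in dimension three. Such reductions preserve the answer to one query, whereas an abstraction must preserve all observations and markings.

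Theorem 2 shows that this difference matters. A bounded one-counter automaton with interval guards is a two-place net with at most as many transitions: store its state and counter as one number, next to its complement. Such automata therefore need $\Omega(2^n/n)$ transitions to generate the observations of $n$ switches, even with silent moves and arbitrarily large constants.

Several of our ingredients are known. Encoding control by incomparable vectors goes back to Hopcroft and Pansiot [11], and registers at separate scales appear in [7]. Our certificates are a form of the token flows of Juhás, Lorenz and Desel [13]. Guessing a run and checking its memory accesses afterwards is an idea used by Gurevich and Shelah [8]. Lemma 7 adapts Lipton's construction [15], adding the linear description of incomplete runs that (A2) requires. To our knowledge, the three-place simulation with its split equality test, and the lower bound of Theorem 2, are new.

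### 6.2. Future work

For safe nets with only silent transitions, the best number of places achievable in polynomial time is two or three, unless NP = PSPACE. We do not know which. We also do not know whether three places can be reached with no increase at all in the length of witnesses, or with a constant-factor increase that does not depend on $\delta$.
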